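# Little Grothendieck constants, Hadamard powers and infinitely divisible real correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadamard powers are the building blocks of completely correlation preserving (CCP) functions. We ask how much the real Grothendieck inequality improves when the correlation matrix in it has Hadamard roots. For positive semidefinite coefficient matrices, a square root gives no improvement: the best constant is still $\pi/2$. Roots of all orders lower it to exactly $\pi^2/8$, the constant of correlation matrices of rank two. For arbitrary coefficient matrices the agreement with rank two fails: under roots of all orders, the best constant is at least $\pi^2/8$ and strictly smaller than Krivine's constant $\sqrt2$. The lower bounds of $\pi^2/8$ rest on a stable form of the inequality $\|u\|_1\le\frac{2\sqrt2}{\pi}\|u\|_2$. We prove it for non-constant eigenfunctions of the Ornstein–Uhlenbeck operator, and of the Laplacian on closed connected manifolds with non-negative Ricci curvature and normalised volume. Equality holds on the circle.

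**Key words and phrases.** Grothendieck inequality, Hadamard product, CCP function, infinitely divisible matrix, Gaussian kernel, Bell inequality, Wiener chaos, Bochner formula, Walsh–Hadamard transform.

**MSC2020 subject classifications.** Primary 15A60, 46B28; secondary 58J50, 60E15, 81P45.

## 1. Introduction and motivation: Grothendieck's inequality in the presence of Hadamard roots

### 1.1. Historical perspective and main results

All matrices in this paper are real. Let $C(n;\mathbb R)$ be the set of $n\times n$ correlation matrices. Let $\mathcal Q_{m,n}$ be the set of matrices $(\langle u_i,v_j\rangle)$ formed from unit vectors of a Hilbert space. By Tsirel'son's theorem, these are the quantum correlation matrices. Put
$$\|A\|_{\infty,1}:=\max\{p^\top Aq:\ p\in[-1,1]^m,\ q\in[-1,1]^n\}.$$
Grothendieck's inequality [8] and its "little" version [8, 19] read
$$\operatorname{tr}(A^\top S)\le K_G^{\mathbb R}\,\|A\|_{\infty,1}\qquad(A\in\mathbb M_{m,n}(\mathbb R),\ S\in\mathcal Q_{m,n}),\tag{1.1}$$
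$$\operatorname{tr}(B\Sigma)\le\tfrac\pi2\,\|B\|_{\infty,1}\qquad(B\in\mathbb M_n(\mathbb R)^+,\ \Sigma\in C(n;\mathbb R)),\tag{1.2}$$
where $\mathbb M_n(\mathbb R)^+$ is the positive semidefinite cone. The constant $\pi/2$ is optimal. For bounds on $K_G^{\mathbb R}$ see [3, 20]. If the vectors lie in a plane, the optimal constants become $K_G^{\mathbb R}(2)=\sqrt2$ in (1.1), by Krivine [12], and $\pi^2/8$ in (1.2); see [4, 5, 9].

Oertel [15] organises upper bounds for Grothendieck constants around the Hadamard product $\ast$ and the CCP functions, which are the mixtures of the monomials $\rho^\nu$. In that framework the powers $S^{\ast\nu}$ are tools of the proof. We ask instead:

> What are the best constants in (1.1) and (1.2) if $S$, respectively $\Sigma$, is itself a Hadamard power?

If a Bell experiment with correlation matrix $S$ is run $\nu$ times independently and each party multiplies its outcomes, the resulting matrix is $S^{\ast\nu}$. So the question is how much non-locality can survive this operation, when $S$ may depend on $\nu$.

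**Definition 1.1.** A matrix in $C(n;\mathbb R)$, respectively $\mathcal Q_{m,n}$, is *infinitely divisible* if for every $\nu\in\mathbb N$ it is the $\nu$-th Hadamard power of an element of the same set (cf. [10]). The following constants are required to work for all matrix sizes:

- $k_\nu$ is the best constant in (1.2) for $\nu$-th Hadamard powers of correlation matrices;
- $k_\infty$ is the best constant in (1.2) for infinitely divisible $\Sigma$;
- $K_\infty$ is the best constant in (1.1) for infinitely divisible $S$.

The basic examples are the *Gaussian kernel matrices*
$$G(x,y):=\big(e^{-|x_i-y_j|^2/2}\big)_{i,j},$$
with points $x_i,y_j$ in a Euclidean space of any dimension. Rescaling the points produces all Hadamard roots.

**Theorem 1.2 (The positive semidefinite case).**

1. $k_\infty=\pi^2/8$. More precisely, every $B\in\mathbb M_n(\mathbb R)^+$ satisfies
$$\limsup_{\nu\to\infty}\ \max_{\Sigma\in C(n;\mathbb R)}\operatorname{tr}(B\,\Sigma^{\ast\nu})\le\frac{\pi^2}8\,\|B\|_{\infty,1},$$
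and no smaller constant is valid in (1.2) for all Gaussian kernel matrices $G(x,x)$.
2. $\pi^2/8\le k_\nu\le\pi/2$ for all $\nu\in\mathbb N$, and $k_2=\pi/2$.

In particular, there is a single Bell inequality which, for every $\nu$, is violated by a factor greater than $1.233$ by some $\nu$-th Hadamard power.

**Theorem 1.3 (The general case).** $\ \pi^2/8\le K_\infty<\sqrt2$.

We do not determine $K_\infty$, or $k_\nu$ for $\nu\ge3$. The proof of Theorem 1.3 gives no numerical value for $\sqrt2-K_\infty$.

By Bochner's theorem, Gaussian kernel matrices are mixtures of matrices of planar inner products. The bounds $k_\infty\le\pi^2/8$ and $K_\infty\le\sqrt2$ are therefore easy consequences of the rank-two results. The corresponding rounding, by signs of random Fourier features, is standard [2, 17, 18]. In the other direction, the closest earlier result we know is the violation of the CHSH inequality by Gaussian kernels. It occurs for parity measurements in quantum optics [1, 11] and gives $K_\infty\ge4\cdot3^{-9/8}\approx1.162$.

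The main work is to show that in (1.2) no rounding in any dimension beats the one-dimensional one. This comes from a geometric inequality.

**Theorem 1.4 (Cosines are the flattest eigenfunctions).** Let $L$ be either the Laplacian of a closed Riemannian manifold with non-negative Ricci curvature and normalised volume $\mu$, or the Ornstein–Uhlenbeck operator with the standard Gaussian measure $\mu$. If $u\in L^2(\mu)$ is real and $Lu=-\lambda u$ with $\lambda>0$, then
$$\|u\|_1\le\frac2\pi\int\sqrt{u^2+|\nabla u|^2/\lambda}\;d\mu\le\frac{2\sqrt2}\pi\,\|u\|_2 .$$
For $u=\cos$ on the circle both inequalities are equalities.

The quantity $u^2+|\nabla u|^2/\lambda$ is classical. Payne and Stakgold [16] applied the maximum principle to it to bound the mean of the first Dirichlet eigenfunction of a convex domain by $\frac2\pi\|u\|_\infty$. It also underlies the gradient estimates of Li and Yau [13]. A supremum is of no use on Gaussian space, and we replace the maximum principle by an integral identity. We know of no earlier source for Theorem 1.4.

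### 1.2. Preliminaries, terminology and notation

We follow the notation of [15]. Thus $h[A]$ is the entrywise image of $A$ under $h$. A continuous function $h$ on $[-1,1]$ is CCP if and only if $h(\rho)=\sum_{\nu\ge0}a_\nu\rho^\nu$ with $a_\nu\ge0$ and $\sum a_\nu=1$. For such $h$, let $k(h)$ be the least constant with
$$\operatorname{tr}(B\,h[\Sigma])\le k(h)\,\|B\|_{\infty,1}\qquad(n\in\mathbb N,\ B\in\mathbb M_n(\mathbb R)^+,\ \Sigma\in C(n;\mathbb R)).$$
Then $k_\nu=k(\rho^\nu)$, and $k(h)\le\pi/2$ by (1.2).

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. The $\nu$-th Wiener chaos $\mathcal H_\nu\subseteq L^2(\gamma_d)$ is spanned by the Hermite polynomials of total degree $\nu$. It is the eigenspace of the Ornstein–Uhlenbeck operator $\Delta-\langle x,\nabla\rangle$ for the eigenvalue $-\nu$. For finite $I\subseteq\mathbb N$, let $\Pi_I$ be the orthogonal projection onto $\bigoplus_{\nu\in I}\mathcal H_\nu$.

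If $\mathbf X,\mathbf Y$ are $\rho$-correlated standard Gaussian vectors, then
$$h_{f,f}(\rho):=\mathbb E[f(\mathbf X)f(\mathbf Y)]=\sum_{\nu\ge0}p_\nu(f,f)\,\rho^\nu ,$$
where $p_\nu(f,f)$ is the squared norm of the component of $f$ in $\mathcal H_\nu$.

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its uniform probability measure. The square wave $q:=\operatorname{sign}\circ\cos$ satisfies $|\hat q(l)|^2=4/(\pi l)^2$ for odd $l$, and $\hat q(l)=0$ for even $l$. **Sums over $l$ always run over the odd positive integers.** We use
$$\frac8{\pi^2}\sum_l\frac{\cos l\theta}{l^2}=1-\frac{2|\theta|}\pi\qquad(|\theta|\le\pi).\tag{1.3}$$

## 2. Gaussian kernel matrices and high Hadamard powers

### 2.1. Rounding by periodic functions

For measurable $f,g:\mathbb T^d\to[-1,1]$ put
$$\sigma_{f,g}(N):=\sum_{\xi\in\mathbb Z^d,\ |\xi|^2=N}\hat f(\xi)\,\overline{\hat g(\xi)}\qquad(N\in\mathbb N_0).$$
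This is a real sequence in $\ell_1(\mathbb N_0)$. Let $\mathcal S\subseteq\ell_1(\mathbb N_0)$ be the closed convex hull of all these sequences, for all $d$. Then $\mathcal S=-\mathcal S$.

Write $\delta_N$ for the unit vectors of $\ell_1(\mathbb N_0)$. The pair $q(x_1+\dots+x_N+\theta)$, $q(x_1+\dots+x_N)$ shows that
$$\frac8{\pi^2}\sum_l\frac{\cos l\theta}{l^2}\,\delta_{Nl^2}\in\mathcal S\qquad(N\in\mathbb N,\ \theta\in\mathbb R).\tag{2.1}$$

**Lemma 2.1.** Let $\sigma\in\mathcal S$, let $G=G(x,y)$, and let $A$ be a matrix of the same size. Then
$$\sum_{N\ge0}\sigma(N)\operatorname{tr}(A^\top G^{\ast N})\le\|A\|_{\infty,1}.$$
In particular, $\operatorname{tr}(B\,G(x,x))\le\frac{\pi^2}8\|B\|_{\infty,1}$ for positive semidefinite $B$.

*Proof.* The left side is linear and $\ell_1$-continuous in $\sigma$, so we may take $\sigma=\sigma_{f,g}$. Let $W$ be a matrix with $d$ rows and independent standard normal entries. Let $U$ be uniform on $\mathbb T^d$ and independent of $W$. Parseval's identity in $U$ gives
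$$\mathbb E\,[f(Wx_i+U)\,g(Wy_j+U)]=\sum_\xi\hat f(\xi)\overline{\hat g(\xi)}\,e^{-|\xi|^2|x_i-y_j|^2/2}=\sum_N\sigma(N)\,G_{ij}^N .$$
Since $|f|,|g|\le1$, the first claim follows.

For the second, use (2.1) with $N=1$ and $\theta=0$. The terms with $l\ge3$ are non-negative by Schur's product theorem and may be dropped. ∎

### 2.2. Reduction of high powers to Gaussian kernels

**Lemma 2.2.** Let $\nu\ge2$ and $S\in\mathcal Q_{m,n}$. Then $S^{\ast\nu}$ differs entrywise by at most $3/\sqrt\nu$ from a convex combination of matrices $D\,G(x,y)\,D'$, where $D,D'$ are diagonal sign matrices. If $S\in C(n;\mathbb R)$, one can take $x=y$ and $D=D'$.

*Proof.* Write $S_{ij}=\langle u_i,v_j\rangle$, with $u=v$ if $S$ is a correlation matrix. For a standard Gaussian vector $\mathbf X$, put
$$x_i=\sqrt{\nu/2}\;u_i\otimes u_i,\qquad y_j=\sqrt{\nu/2}\;v_j\otimes v_j,$$
$$D_{ii}=(\operatorname{sign}\langle\mathbf X,u_i\rangle)^\nu,\qquad D'_{jj}=(\operatorname{sign}\langle\mathbf X,v_j\rangle)^\nu .$$
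Let $\rho=S_{ij}$ and $s=1-\rho^2$. By Grothendieck's equality, the $(i,j)$ entry of $\mathbb E[DG(x,y)D']$ is $e^{-\nu s/2}$ for even $\nu$, and $\frac2\pi\arcsin(\rho)\,e^{-\nu s/2}$ for odd $\nu$.

By parity we may assume $\rho\ge0$. With $t=\nu/2\ge1$ we have $\rho^\nu=(1-s)^t$, and $(1-s)^te^{ts}\ge(1-s^2)^t\ge1-ts^2$. Hence
$$0\le e^{-ts}-\rho^\nu\le ts^2e^{-ts}\le2/\nu .$$
Finally, $1-\frac2\pi\arcsin\rho=\frac2\pi\arcsin\sqrt s\le\sqrt s$, and $\sqrt s\,e^{-\nu s/2}\le\nu^{-1/2}$. ∎

## 3. Eigenfunctions and the Taylor coefficients of CCP functions

### 3.1. Three auxiliary functions

**Lemma 3.1.** There are $\alpha,\beta\in C^1((0,\pi))$ with bounded derivatives, and a continuous $b\ge0$, such that $|\alpha|\le\frac25$, $\ 0\le\beta\le\frac1{10}$ and
$$\alpha'=b\Big(\frac2{\sin\varphi}-\sin\varphi\Big),\qquad\beta'=b\cos\varphi,\qquad b+\alpha\cos\varphi+\beta\sin\varphi=\frac2\pi-|\cos\varphi| .\tag{3.1}$$

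*Proof.* For $0<\varphi\le\pi/2$ write $s=\sin\varphi$, $c=\cos\varphi$, and define
$$
\begin{aligned}
2\pi b&=1-\frac{2\varphi c}s+\frac{\varphi^2}{s^2}=\varphi^2+\Big(1-\frac{\varphi c}s\Big)^2,\\
2\pi(\alpha+1)&=3c+2\varphi s+\frac{2\varphi}s-\frac{\varphi^2c}{s^2},\\
2\pi\beta&=3s-2\varphi c-\frac{\varphi^2}s .
\end{aligned}
$$
Differentiation gives
$$2\pi\alpha'=\frac2s-s+2\varphi c-\frac{4\varphi c}{s^2}+\frac{\varphi^2(2-s^2)}{s^3},\qquad 2\pi\beta'=c-\frac{2\varphi c^2}s+\frac{\varphi^2c}{s^2}.$$
These are the first two identities. Adding the definitions with weights $1,c,s$ gives $2\pi(b+(\alpha+1)c+\beta s)=4$, which is the third.

Extend the functions by
$$b(\pi-\varphi)=b(\varphi),\qquad\alpha(\pi-\varphi)=-\alpha(\varphi),\qquad\beta(\pi-\varphi)=\beta(\varphi).$$
Since $\alpha(\pi/2)=0=\beta'(\pi/2)$, the extensions of $\alpha$ and $\beta$ are $C^1$, and (3.1) persists. The derivatives are bounded because $b=O(\varphi^2)$ at $0$.

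On $(0,\pi/2]$, $\alpha$ increases from $\frac2\pi-1>-\frac25$ to $0$, and $\beta$ increases from $0$ to $\frac{12-\pi^2}{8\pi}<\frac1{10}$. ∎

### 3.2. A sharp $L^1$ inequality under non-negative curvature

Let $(L,\mu)$ be as in Theorem 1.4. In both settings Bochner's formula gives
$$\tfrac12L|\nabla u|^2\ge\|\nabla^2u\|_{HS}^2+\langle\nabla u,\nabla Lu\rangle .\tag{3.2}$$
The omitted term is $\operatorname{Ric}(\nabla u,\nabla u)$ on a manifold, and $|\nabla u|^2$ on Gaussian space.

**Proposition 3.2 (Stable form of Theorem 1.4).** Let $u$ be a smooth real function, and a polynomial in the Gaussian case. Let $\lambda>0$ and $w:=Lu+\lambda u$. Then
$$\|u\|_1\le\frac2\pi\int\sqrt{u^2+|\nabla u|^2/\lambda}\;d\mu+\frac{2\|w\|_1}{5\lambda}+\frac{\|\nabla w\|_1}{10\,\lambda^{3/2}} .$$

*Proof.* Fix $\varepsilon>0$ and put $v=(\varepsilon+|\nabla u|^2/\lambda)^{1/2}$. Then $v$ is smooth, and
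$$|\nabla u|\le\sqrt\lambda\,v,\qquad|\nabla v|^2\le\|\nabla^2u\|_{HS}^2/\lambda .$$
From $vLv+|\nabla v|^2=\frac1{2\lambda}L|\nabla u|^2$ and (3.2) we obtain
$$v(Lv+\lambda v)\ge\tfrac1\lambda\langle\nabla u,\nabla Lu\rangle+|\nabla u|^2=\tfrac1\lambda\langle\nabla u,\nabla w\rangle .$$
Hence
$$Lv\ge-\lambda v-|\nabla w|/\sqrt\lambda .\tag{3.3}$$

Since $v>0$, there are smooth functions $r>0$ and $\varphi\in(0,\pi)$ with $u=r\cos\varphi$ and $v=r\sin\varphi$. Evaluate $\alpha,\beta,b$ at $\varphi$. Integration by parts gives
$$0=\int\Big(\alpha\,Lu+\beta\,Lv+\big\langle\nabla\varphi,\ \alpha'\nabla u+\beta'\nabla v\big\rangle\Big)d\mu .\tag{3.4}$$
In the Gaussian case this is justified because $r\ge v\ge\sqrt\varepsilon$, so that all functions involved grow at most polynomially.

We have $r\nabla\varphi=\cos\varphi\,\nabla v-\sin\varphi\,\nabla u$. The first two identities in (3.1) therefore yield
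$$\alpha'\nabla u+\beta'\nabla v=br\Big(\nabla\varphi+\frac{2\nabla u}v\Big).$$
Completing the square,
$$\big\langle\nabla\varphi,\ \alpha'\nabla u+\beta'\nabla v\big\rangle=br\Big(\Big|\nabla\varphi+\frac{\nabla u}v\Big|^2-\frac{|\nabla u|^2}{v^2}\Big)\ge-\lambda br .$$
Now use $Lu=-\lambda u+w$, inequality (3.3), and the bounds on $\alpha$ and $\beta$. The integrand in (3.4) is at least
$$-\lambda r\,(b+\alpha\cos\varphi+\beta\sin\varphi)-\frac25|w|-\frac{|\nabla w|}{10\sqrt\lambda}.$$
By the third identity in (3.1), the first term equals $\lambda(|u|-\frac2\pi r)$. Integrate, divide by $\lambda$, and let $\varepsilon\to0$. ∎

*Proof of Theorem 1.4.* Eigenfunctions are smooth, and they are polynomials in the Gaussian case. Proposition 3.2 with $w=0$ gives the first inequality. The second follows from the Cauchy–Schwarz inequality and $\|\nabla u\|_2^2=\lambda\|u\|_2^2$. ∎

For $|f|\le1$, the first Taylor coefficient of $h_{f,f}$ is at most $2/\pi$; see [15]. We can now bound every later coefficient, and even the sum over a window.

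**Corollary 3.3 (Window bound).** Let $d\in\mathbb N$ and let $f:\mathbb R^d\to[-1,1]$ be measurable. Let $\lambda>0$ and $0\le\delta<1$. Then
$$\sum_{|\nu-\lambda|\le\delta\lambda}p_\nu(f,f)\le\Big(\frac{2\sqrt2}\pi+\delta\Big)^2 .$$
In particular, $p_\nu(f,f)\le8/\pi^2$ for every $\nu\ge1$.

*Proof.* Let $I$ be the set of indices in the sum. Put $u=\Pi_If$ and $w=Lu+\lambda u$. The Hermite expansion gives
$$\|\nabla u\|_2^2\le(1+\delta)\lambda\|u\|_2^2,\qquad\|w\|_2\le\delta\lambda\|u\|_2,\qquad\|\nabla w\|_2\le\sqrt2\,\delta\lambda^{3/2}\|u\|_2 .$$
By Proposition 3.2,
$$\|u\|_2^2=\langle f,u\rangle\le\|u\|_1\le\Big(\frac2\pi\sqrt{2+\delta}+\frac{2\delta}5+\frac{\sqrt2\,\delta}{10}\Big)\|u\|_2\le\Big(\frac{2\sqrt2}\pi+\delta\Big)\|u\|_2 .\qquad∎$$

### 3.3. The second Wiener chaos

For $\nu=2$ the bound $8/\pi^2$ improves to $2/\pi$. The proof uses the path of steepest descent of the cumulant generating function, as in the saddlepoint method [6].

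**Proposition 3.4.** Every $u\in\mathcal H_2$ satisfies $\|u\|_1\le\sqrt{2/\pi}\,\|u\|_2$. Consequently $p_2(f,f)\le2/\pi$ whenever $|f|\le1$.

*Proof.* We may assume $u\ne0$. After a rotation, $u=\frac12\sum_ja_j(x_j^2-1)$. Add an independent $N(0,\varepsilon^2)$ variable and call the sum $X$. Its variance is $\tau^2=\varepsilon^2+\frac12\sum a_j^2$. Its cumulant generating function is
$$\kappa(z)=\frac{\varepsilon^2z^2}2-\frac12\sum_j\big(\log(1-a_jz)+a_jz\big)=\frac{z^2}2\int\frac{m(da)}{1-az}.$$
Here $m$ is a positive measure on $\mathbb R$ of mass $\tau^2$, obtained from the identity $-\log(1-\zeta)-\zeta=\zeta^2\int_0^1\frac{s\,ds}{1-s\zeta}$. The function $\kappa$ is holomorphic near $0$ and in the upper half-plane.

The standard formula $\mathbb E|X|=\frac2\pi\int_0^\infty(1-\operatorname{Re}e^{\kappa(iy)})\,y^{-2}dy$ and an integration by parts give
$$\mathbb E|X|=\frac2\pi\operatorname{Im}\int_0^{i\infty}\frac{\kappa'(z)}z\,e^{\kappa(z)}\,dz .\tag{3.5}$$
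The integrand is holomorphic at $0$, since $\kappa'(0)=0$.

*The path.* For $z=x+iy$ with $y>0$,
$$\partial_x\operatorname{Im}\kappa(z)=\operatorname{Im}\kappa'(z)=y\Big(\varepsilon^2+\frac12\sum_j\frac{a_j^2}{|1-a_jz|^2}\Big)\ge\varepsilon^2y .$$
Also $\operatorname{Im}\kappa(iy)=\frac12\sum_j(\arctan(a_jy)-a_jy)=O(\min\{y,y^3\})$. So each horizontal line in the upper half-plane contains exactly one point $z(y)=x(y)+iy$ at which $\kappa$ is real. This point depends smoothly on $y$, and $x(y)=O(\min\{1,y^2\})$.

Along this path the derivative of $\kappa$ does not vanish. Moreover, $\kappa\to0$ as $y\to0$, and $\kappa\to-\infty$ as $y\to\infty$. We may therefore parametrise the path by $t\in(0,\infty)$ through $\kappa(z)=-t^2/2$.

The integrand in (3.5) has Gaussian decay in vertical strips. By Cauchy's theorem the integral can be moved to the path, which gives
$$\mathbb E|X|\le\frac2\pi\int_0^\infty\frac t{|z|}\,e^{-t^2/2}\,dt .\tag{3.6}$$

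*The estimate on the path.* There we have
$$-\frac{t^2}z=\int\frac z{1-az}\,m(da).$$
Comparing imaginary parts shows that $\int|1-az|^{-2}m(da)=t^2/|z|^2$. The Cauchy–Schwarz inequality then gives
$$\frac{t^4}{|z|^2}\le\tau^2|z|^2\int\frac{m(da)}{|1-az|^2}=\tau^2t^2 .$$
Thus $t\le\tau|z|$, and (3.6) yields $\mathbb E|X|\le\tau\sqrt{2/\pi}$. Let $\varepsilon\to0$.

For the last claim, take $u=\Pi_{\{2\}}f$ and use $\|u\|_2^2=\langle f,u\rangle\le\|u\|_1$. ∎

## 4. The positive semidefinite case: from Taylor coefficients to sharp constants

The next lemma tests (1.2) against a Hermite projection. For $I=\{1\}$ this is the usual proof that $\pi/2$ is optimal. It is also the starting point of the lower bounds of Davie and Reeds [7].

**Lemma 4.1.** Let $I\subseteq\mathbb N$ be finite. Suppose that $\sum_{\nu\in I}p_\nu(f,f)\le\vartheta$ for all $d$ and all measurable $f:\mathbb R^d\to[-1,1]$. Then every CCP function $h=\sum a_\nu\rho^\nu$ satisfies
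$$\vartheta\,k(h)\ge\sum_{\nu\in I}a_\nu .$$

*Proof.* Let $s=(s_1,\dots,s_d):\mathbb R^d\to\mathbb S^{d-1}$ be measurable and take finitely many values $u_1,\dots,u_n$, on sets $E_1,\dots,E_n$. Put
$$\Sigma_{ij}=\langle u_i,u_j\rangle,\qquad B_{ij}=\langle\Pi_I1_{E_i},\Pi_I1_{E_j}\rangle_{\gamma_d}.$$
Then $B$ is positive semidefinite. The hypothesis and the Cauchy–Schwarz inequality give $\|B\|_{\infty,1}\le\vartheta$. Moreover,
$$\operatorname{tr}(B\,\Sigma^{\ast\nu})=\sum_{i_1,\dots,i_\nu=1}^d\|\Pi_I(s_{i_1}\cdots s_{i_\nu})\|_2^2\ge0 .$$
Therefore
$$\vartheta\,k(h)\ge\sum_{\nu\in I}a_\nu\sum_{i_1,\dots,i_\nu}\|\Pi_I(s_{i_1}\cdots s_{i_\nu})\|_2^2 .$$
By uniform approximation, this also holds for $s(x)=x/|x|$.

If $i_1,\dots,i_\nu$ are distinct, then $x_{i_1}\cdots x_{i_\nu}$ is a unit vector in $\mathcal H_\nu$. The length and the direction of a standard Gaussian vector $\mathbf X$ are independent. Hence the inner product of this monomial with $s_{i_1}\cdots s_{i_\nu}$ is $\mathbb E|\mathbf X|^\nu/\mathbb E|\mathbf X|^{2\nu}$. So for $\nu\in I$ the inner sum is at least
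$$d(d-1)\cdots(d-\nu+1)\Big(\frac{\mathbb E|\mathbf X|^\nu}{\mathbb E|\mathbf X|^{2\nu}}\Big)^2 .$$
This tends to $1$ as $d\to\infty$, because $\mathbb E|\mathbf X|^p\sim d^{p/2}$. ∎

We first obtain a statement about Hadamard powers of $h[\Sigma]$ which is uniform in the matrix size.

**Theorem 4.2 (Powers of a CCP function).** Let $h(\rho)=\mathbb E[\rho^Z]$, where $Z$ takes values in $\mathbb N_0$ and $0<\mathbb EZ<\infty$. Let $h^N$ denote the pointwise power.

1. $\liminf_{N\to\infty}k(h^N)\ge\pi^2/8$.
2. Suppose in addition that $\mathbb EZ\le\operatorname{Var}Z<\infty$, and that $Z$ is not concentrated on a residue class modulo any integer $\ge2$. Then $k(h^N)\to\pi^2/8$.

*Proof.* (1) The coefficients of $h^N$ form the law of a sum of $N$ independent copies of $Z$. Fix $0<\delta<1$ and put $\lambda=N\,\mathbb EZ$. By the weak law of large numbers, their mass in the window $|\nu-\lambda|\le\delta\lambda$ tends to $1$. Corollary 3.3 and Lemma 4.1 give
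$$\liminf_N k(h^N)\ge\Big(\frac{2\sqrt2}\pi+\delta\Big)^{-2}.$$
Let $\delta\to0$.

(2) Choose a constant or Gamma distributed $\Lambda>0$ with mean $\mathbb EZ$ and variance $\operatorname{Var}Z-\mathbb EZ$. Then $\tilde h(\rho)=\mathbb E\,e^{\Lambda(\rho-1)}$ generates a law with full support on $\mathbb N_0$, and with the same mean and variance as $Z$.

For unit vectors and $t>0$,
$$e^{t(\langle u_i,u_j\rangle-1)}=e^{-|\sqrt t\,u_i-\sqrt t\,u_j|^2/2}.\tag{4.1}$$
So $\tilde h^N[\Sigma]$ is a mixture of matrices $G(x,x)$, and $k(\tilde h^N)\le\pi^2/8$ by Lemma 2.1.

Gnedenko's local limit theorem [21, Ch. VII] applies to sums of i.i.d. integer variables of span one and finite positive variance. It states that their point probabilities equal the corresponding normal density up to an error $o(N^{-1/2})$, uniformly in the point. Together with Chebyshev's inequality, it shows that the $\ell_1$-distance $\eta_N$ between the coefficient sequences of $h^N$ and $\tilde h^N$ tends to $0$. By (1.2),
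$$k(h^N)\le k(\tilde h^N)+\tfrac\pi2\eta_N .\qquad∎$$

*Proof of Theorem 1.2.* (1) If $B$ is positive semidefinite and $D$ is a diagonal sign matrix, then $DBD$ is positive semidefinite and has the same norm. Lemmas 2.1 and 2.2 therefore give
$$\operatorname{tr}(B\,\Sigma^{\ast\nu})\le\frac{\pi^2}8\|B\|_{\infty,1}+\frac3{\sqrt\nu}\sum_{i,j}|B_{ij}|\qquad(\nu\ge2).$$
This proves the bound on the upper limit, and hence $k_\infty\le\pi^2/8$.

Conversely, apply Theorem 4.2(1) to $h(\rho)=e^{\rho-1}$. By (4.1), every $h^N[\Sigma]$ is a Gaussian kernel matrix $G(x,x)$. So no constant below $\pi^2/8$ is valid for all of these.

(2) Infinitely divisible matrices are $\nu$-th powers, so $k_\infty\le k_\nu\le\pi/2$. Proposition 3.4 and Lemma 4.1, with $I=\{2\}$ and $h(\rho)=\rho^2$, give $k_2\ge\pi/2$. ∎

## 5. The general case: Krivine's rank-two bound and the Walsh–Hadamard transform

Put $H_1=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $H_m=H_1^{\otimes m}$. For odd $l$ put
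$$\chi(l):=\sqrt2\cos(l\pi/4)=(-1)^{(l^2-1)/8}.$$

Step 1 below is Krivine's proof of $K_G^{\mathbb R}(2)\le\sqrt2$ [12], written in dual form. The idea of improving a one-dimensional rounding scheme by a perturbation in additional variables is due to Braverman, Makarychev, Makarychev and Naor [3]. Here such perturbations force a hypothetical optimal functional to contain $H_9$, whose norm is too large.

**Proposition 5.1.** There is $c>1/\sqrt2$ with $c\,\delta_1\in\mathcal S$.

*Proof.* Call $M\in\ell_\infty(\mathbb N_0)$ *admissible* if $\langle M,\sigma\rangle\le1$ for all $\sigma\in\mathcal S$.

*Step 1: every admissible $M$ satisfies $\|M\|_\infty\le\sqrt2$.* Let $\omega$ be the probability measure on $[-\pi/4,\pi/4]$ with density $\frac3\pi(1-16\theta^2/\pi^2)$. With $s=l\pi/4$, put
$$c_l:=\frac8{\pi^2l^2}\int\cos(l\theta)\,\omega(d\theta)=\frac{24}{\pi^2l^2}\cdot\frac{\sin s-s\cos s}{s^3}.$$
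The sign of $\chi(l)c_l$ is that of $\tan s-s$. It is positive for $l=1$ and negative for $l\ge3$.

By (1.3), we have $\frac8{\pi^2}\sum_l\chi(l)l^{-2}\cos l\theta=1/\sqrt2$ for $|\theta|\le\pi/4$. Hence
$$c_1-\sum_{l\ge3}|c_l|=\sum_l\chi(l)c_l=\frac1{\sqrt2}.\tag{5.1}$$
Averaging (2.1) over $\omega$ gives $|\sum_lc_lM(Nl^2)|\le1$ for $N\ge1$. Thus $R:=\sup_{N\ge1}|M(N)|$ satisfies $c_1R\le1+R\sum_{l\ge3}|c_l|$, that is, $R\le\sqrt2$. Constant functions give $|M(0)|\le1$.

Now suppose that the proposition fails. For each $c>1/\sqrt2$, separation yields an admissible sequence whose value at $1$ exceeds $1/c$. By Step 1 and weak-$\ast$ compactness, there is an admissible $M$ with $M(1)=\sqrt2$. For $j\in\mathbb N_0$ define the continuous even function
$$\Phi_j(\theta):=\frac8{\pi^2}\sum_l\frac{M(l^2+8j)}{l^2}\cos l\theta .$$

*Step 2: each $\Phi_j$ is constant on $[-\pi/4,\pi/4]$.* We have $\Phi_0\le1$ by (2.1), and $\int\Phi_0\,d\omega\ge1$ by (5.1). So $\Phi_0=1$ on the interval.

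Let $j\ge1$ and $|\theta|\le\pi/4$. On $\mathbb T\times\mathbb T^{8j}$ consider
$$f_\pm(x,y)=\frac{q(x+\theta)+q(x)}2\pm\frac{q(x+\theta)-q(x)}2\,\cos(y_1+\dots+y_{8j}).$$
Both functions take values in $[-1,1]$. The two summands have disjoint Fourier supports, with squared frequencies $l^2$ and $l^2+8j$ respectively. Therefore
$$\langle M,\sigma_{f_+,f_\pm}\rangle=\frac{\Phi_0(0)+\Phi_0(\theta)}2\pm\frac{\Phi_j(0)-\Phi_j(\theta)}4=1\pm\frac{\Phi_j(0)-\Phi_j(\theta)}4 .$$
Both values are at most $1$, so $\Phi_j(\theta)=\Phi_j(0)$.

*Step 3: $M(1+8j)=(-1)^j\sqrt2$ for all $j\ge0$.* This holds for $j=0$. Assume it for $j$. By (5.1) and Step 1, $(-1)^j\int\Phi_j\,d\omega\ge1$. By Step 2,
$$1\le(-1)^j\,\Phi_j(\pi/4)=\frac8{\pi^2}\sum_l\frac1{l^2}\cdot\frac{(-1)^j\chi(l)\,M(l^2+8j)}{\sqrt2}.$$
The right side is an average, with positive weights, of numbers not exceeding $1$. So all these numbers equal $1$. Taking $l=3$ gives $M(9+8j)=(-1)^{j+1}\sqrt2$.

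*Step 4: a contradiction in nine variables.* If all coordinates of $\xi\in\mathbb Z^9$ are odd, then
$$|\xi|^2=1+8\Big(1+\sum_i\frac{\xi_i^2-1}8\Big).$$
Step 3 therefore gives
$$M(|\xi|^2)=-\sqrt2\,\prod_{i=1}^9\chi(\xi_i).\tag{5.2}$$
On odd frequencies, $\chi$ is the Fourier multiplier of the operator
$$Tf(x)=\frac{f(x+\pi/4)+f(x-\pi/4)}{\sqrt2}.$$

Consider functions on $\mathbb T$ that satisfy $f(x+\pi)=-f(x)$ and take constant values $a,a'$ on $[0,\pi/2)$ and $[\pi/2,\pi)$. They have only odd frequencies. The translate $Tf(\cdot+\pi/4)$ is of the same type, with values $(a+a')/\sqrt2$ and $-(a-a')/\sqrt2$. Up to a sign and a translation, $T$ thus acts as $H_1$.

Taking tensor products, each $p\in\{-1,1\}^{512}$ defines a function $f:\mathbb T^9\to\{-1,1\}$ whose frequencies have only odd coordinates, and
$$\|T^{\otimes9}f\|_1=2^{-9}\|H_9p\|_{\ell_1}.$$
Let $p_m=(-1,1,\dots,1)\in\mathbb R^{2^m}$. Then $H_mp_m=2^{-m/2}(2^m-2,-2,\dots,-2)$, so that
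$$\|H_2p_2\|_{\ell_1}=4,\qquad\|H_3p_3\|_{\ell_1}=20/\sqrt8 .$$
Choose $p=p_2\otimes p_2\otimes p_2\otimes p_3$ and $g=-\operatorname{sign}(T^{\otimes9}f)$. By (5.2),
$$\langle M,\sigma_{f,g}\rangle=\sqrt2\,\|T^{\otimes9}f\|_1=\sqrt2\cdot\frac{4^3\cdot20}{2^9\sqrt8}=\frac54>1 .$$
This contradicts admissibility. ∎

*Proof of Theorem 1.3.* Since $C(n;\mathbb R)\subseteq\mathcal Q_{n,n}$, we have $K_\infty\ge k_\infty=\pi^2/8$.

Let $c$ be as in Proposition 5.1. By Lemma 2.1, $\operatorname{tr}(A^\top G(x,y))\le c^{-1}\|A\|_{\infty,1}$ for all Gaussian kernel matrices. The norm is invariant under sign changes of rows and columns. So Lemma 2.2 gives
$$\operatorname{tr}(A^\top S^{\ast\nu})\le\frac1c\,\|A\|_{\infty,1}+\frac3{\sqrt\nu}\sum_{i,j}|A_{ij}|\qquad(S\in\mathcal Q_{m,n},\ \nu\ge2).$$
Apply this to the $\nu$-th roots of an infinitely divisible matrix and let $\nu\to\infty$. It follows that $K_\infty\le1/c<\sqrt2$. ∎

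## 6. A summary scheme of the main results

The lower bounds for the little constants follow one route. An upper bound for $\|u\|_1/\|u\|_2$ on a range of Wiener chaoses bounds the corresponding Taylor coefficients of every $h_{f,f}$ with $|f|\le1$. Lemma 4.1 then converts this into a positive semidefinite Bell functional. The first two rows of the table are classical.

| Class of matrices | Best constant in (1.2) | Best constant in (1.1) |
|---|---|---|
| all | $\pi/2$ | $K_G^{\mathbb R}$ |
| planar vectors | $\pi^2/8$ | $\sqrt2$ |
| Hadamard squares | $\pi/2$ | in $[\pi/2,\,K_G^{\mathbb R}]$ |
| $\nu$-th Hadamard powers, $\nu\ge3$ | in $[\pi^2/8,\,\pi/2]$ | in $[\pi^2/8,\,K_G^{\mathbb R}]$ |
| infinitely divisible | $\pi^2/8$ | in $[\pi^2/8,\,\sqrt2)$ |

## 7. Concluding remarks and open problems

### 7.1. Open problem 1: a single Hadamard power

Let $\vartheta_\nu$ be the supremum of $p_\nu(f,f)$ over all dimensions and all $|f|\le1$. For positive semidefinite $B$, Gaussian rounding with $f$ gives
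$$p_\nu(f,f)\operatorname{tr}(B\Sigma^{\ast\nu})\le\operatorname{tr}(B\,h_{f,f}[\Sigma])\le\|B\|_{\infty,1}.$$
Together with Lemma 4.1, this shows that $k_\nu=1/\vartheta_\nu$.

Theorem 1.2(1) lets $\nu\to\infty$ at a fixed matrix size, and Theorem 4.2(2) excludes monomials. So neither determines the limiting behaviour of $k_\nu$.

**(RP1)** Is $k_\nu=\pi/2$ for all $\nu$? Equivalently, does $\|u\|_1\le\sqrt{2/\pi}\,\|u\|_2$ hold in every Wiener chaos of positive order? This would be a first-moment counterpart of the inequality $\mathbb Eu^4\ge3(\mathbb Eu^2)^2$ of Nualart and Peccati [14].

### 7.2. Open problem 2: the value of $K_\infty$

**(RP2)** Determine $K_\infty$, or at least find an explicit upper bound below $\sqrt2$.
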